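# Risk of the James–Stein type estimator by shrinkage to a closed convex set: a proof by dilation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuriki and Takemura constructed an estimator of a normal mean vector which shrinks toward a closed convex set $K$ with piecewise smooth boundary. For identity covariance and squared error loss, they proved that it is minimax, computed its risk, and determined when it dominates the usual estimator. We give a short proof of this theorem. Lebesgue measure splits into parts which are homogeneous under dilation about $K$. Differentiating this homogeneity gives the risk, and minimaxity follows because a variance is non-negative. When the estimator is written in terms of the derivative of the projection onto $K$, the argument applies to every nonempty closed convex set. The same dilation shows that the estimator is a weak limit of Bock's estimators for polytopes converging to a compact $K$.

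## 1 Introduction

Suppose that we observe $x\sim N_p(\mu,I_p)$ and estimate $\mu$ with loss $\|\hat\mu-\mu\|^2$. The usual estimator $x$ is minimax with constant risk $p$. Hence an estimator $\hat\mu$ is minimax if its *risk gain*
$$p-E_\mu\|\hat\mu-\mu\|^2$$
is non-negative for all $\mu$.

Let $K\subset R^p$ be a nonempty closed convex set, and let $x_K$ be the point of $K$ nearest to $x$. We consider estimators of the form
$$\hat\mu(x,K)=x-\frac{c(x)}{\|x-x_K\|^2}(x-x_K)\quad(x\notin K),\qquad \hat\mu(x,K)=x\quad(x\in K).\tag{1}$$
When $K$ is a point and $p\ge3$, the choice $c=p-2$ is that of James and Stein (1961). When $K$ is a polyhedron, Bock (1982) took $c=\max(m-2,0)$, where $m$ is the codimension of the smallest face containing $x_K$. Kuriki and Takemura (1997, 2000) found the corresponding function $c$ for a piecewise smooth boundary, where it depends on the curvature. We refer to their 1997 paper as KT. Its main result, Theorem 3.1 there, is restated as Theorem 3.2 below.

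The proof in KT, which is the only one known to us, derives Weyl's Jacobian for tubular coordinates and from it the conditional density of $\|x-x_K\|$. It then integrates by parts, differentiates $c$, and checks boundary terms separately for $m=1$, $m=2$ and $m\ge3$. The sign of the resulting expression is settled by a matrix inequality, proved by induction on the dimension.

Our proof uses the dilation $x\mapsto x_K+t(x-x_K)$ of the whole space. Its Jacobian determinant is a polynomial in $t$ whose coefficients $\pi_k(x)$ form a probability distribution. The function $c$ is the mean of $\max(k-2,0)$ under this distribution. If $q$ denotes the second moment, the risk gain is the expectation of $(2q-c^2)/\|x-x_K\|^2$, and $c^2\le q$. We need no conditional density, no derivative of $c$, no boundary terms and no matrix inequality. Smoothness serves only to express the answer in terms of curvature.

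Section 2 introduces the dilation and the weights $\pi_k$. Section 3.1 proves the theorem, with one derivative computation deferred to Appendix A. The rest is supplementary: Section 3.2 recovers KT's approximation by polytopes (their Theorem 3.3), and Section 4 treats the ball as an example.

Several ingredients come from earlier work. In the piecewise smooth case the weights $\pi_k$ already occur in Appendix C of KT, where they are used for the approximation by polytopes but not for the risk; the interpretation as an average of codimensions is also theirs. Lemma 2.1 is a form of the local Steiner formula, for which Lipschitz calculus of the projection is a standard tool (Federer (1959), Hug et al. (2004)). For Steiner coefficients viewed as a probability distribution see McCoy and Tropp (2014), and for polynomials with real zeros viewed as Bernoulli sums see Pitman (1997). Lemma 3.1 is an identity of the type of Stein (1981), and versions of Lemma 2.2 are found in Kato (2009) and Šilhavý (2015). All three lemmas are proved here.

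## 2 Dilation about a closed convex set

Put $n=n(x)=x-x_K$ and $l=l(x)=\|n(x)\|$. We use the following textbook facts (Moreau (1965) for the first, Evans and Gariepy (1992) for the second).

- The projection $x_K$ is the unique point of $K$ satisfying
$$\langle x-x_K,\,z-x_K\rangle\le0\quad\text{for all }z\in K.\tag{2}$$
Both $x\mapsto x_K$ and $n$ are 1-Lipschitz, and $n$ is the gradient of $l^2/2$.
- A Lipschitz map $T:R^p\to R^p$ is differentiable a.e. and maps null sets to null sets. If it is bijective, then for every Borel function $f$ which is non-negative or integrable,
$$\int f(x)\,dx=\int f(Tx)\,|\det DT(x)|\,dx.\tag{3}$$

Thus $J(x)=Dn(x)$ exists a.e. It is symmetric, being a Hessian. Its eigenvalues $b_1,\dots,b_p$ lie in $[0,1]$, because $J$ and $I-J$ both have norm at most 1. We put $J=0$ on the exceptional null set.

For $t>0$ define the dilation
$$T_tx=x_K+t\,n(x).$$
By (2), $T_tx$ has the same projection as $x$. Therefore
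$$l(T_tx)=t\,l(x),\qquad T_sT_t=T_{st},\tag{4}$$
and $T_t$ is a Lipschitz bijection of $R^p$ with inverse $T_{1/t}$. Define $\pi_0(x),\dots,\pi_p(x)$ by expanding its Jacobian determinant, which is positive:
$$\det\bigl(I+(t-1)J(x)\bigr)=\prod_{i=1}^p(1-b_i+b_it)=\sum_{k=0}^p\pi_k(x)\,t^k.\tag{5}$$
This is the probability generating function of a sum $M$ of independent Bernoulli variables with means $b_1,\dots,b_p$. So we may write $\pi_k(x)=P(M=k\mid x)$. The largest possible value of $M$ is $\operatorname{rank}J(x)$.

The next lemma says that the measure $\pi_k(x)\,dx$ scales under $T_t$ like $k$-dimensional volume.

**Lemma 2.1** *For $t>0$, $0\le k\le p$ and every Borel function $f\ge0$,*
$$\int f(T_tx)\,\pi_k(x)\,dx=t^{-k}\int f(x)\,\pi_k(x)\,dx.$$

*Proof.* Fix $t$. For almost every $x$, the map $n$ is differentiable at both $x$ and $T_tx$. At such a point, the chain rule applied to (4) gives
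$$\det DT_s(T_tx)\,\det DT_t(x)=\det DT_{st}(x)\quad\text{for all }s>0.$$
Comparing the coefficients of $s^k$, we get $\pi_k(T_tx)\det DT_t(x)=t^k\pi_k(x)$. Now apply (3) to $f\pi_k$. ∎

To state the theorem of KT we recall their notation. For $1\le m\le p$, let $D_m$ be the set of points of $\partial K$ at which the normal cone has dimension $m$. The sets $E_m=\{x\notin K: x_K\in D_m\}$ partition $R^p\setminus K$, and we write $m=m(x)$ for $x\in E_m$. The boundary is called *piecewise smooth* if the following holds. We assume it only where stated.

**Assumption 2.1** *Each $D_m$ is empty or a $C^2$ submanifold of dimension $p-m$ with finitely many components.*

Under this assumption, for $x\in E_m$, let $H=H(x)$ be the second fundamental form of $D_m$ at $x_K$ with respect to the vector $n(x)$. It is the symmetric operator on the tangent space given by
$$\langle H\dot\gamma(0),\dot\gamma(0)\rangle=-\langle\ddot\gamma(0),n(x)\rangle$$
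for $C^2$ curves $\gamma$ in $D_m$ with $\gamma(0)=x_K$. By (2), $\langle\gamma(\cdot),n(x)\rangle$ has a maximum at $0$. Hence $n(x)$ is normal to $D_m$ and $H$ is non-negative definite. For $m=p$, empty matrices have trace 0 and determinant 1.

**Lemma 2.2** *Under Assumption 2.1, for almost every $x\in E_m$,*
$$J(x)=\begin{pmatrix}H(I+H)^{-1}&0\\0&I_m\end{pmatrix}$$
*with respect to the tangent and normal spaces of $D_m$ at $x_K$.*

The proof, an implicit differentiation, is in Appendix A.

## 3 Shrinkage to a closed convex set

### 3.1 Risk of the estimator

Throughout, $1/l^2$ is read as $0$ on $K$. We first derive a Stein identity for each weight.

**Lemma 3.1** *Let $3\le k\le p$ and $w=\pi_k/l^2$. Then*
$$E_\mu\bigl[w\,\langle n,x-\mu\rangle\bigr]=(k-2)\,E_\mu[w],$$
*and both expectations converge absolutely.*

*Proof.* Lemma 2.1 applied to $f/l^2$ gives
$$\int f(T_tx)\,w(x)\,dx=t^{2-k}\int f(x)\,w(x)\,dx.\tag{6}$$
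Take for $f$ the density $\varphi$ of $N_p(\mu,I_p)$. Since
$$\frac{\partial}{\partial t}\varphi(T_tx)=-\langle n(x),T_tx-\mu\rangle\,\varphi(T_tx),\tag{7}$$
differentiating (6) at $t=1$ gives the assertion.

It remains to justify differentiation under the integral sign. Fix $z\in K$. We have $l\le\|x-z\|$, and (2) gives $\|x-z\|\le2\|T_tx-z\|$ for $t\ge1/2$. Hence, by the Gaussian decay of $\varphi$, both $\varphi(T_tx)$ and (7) are $O(e^{-\|x\|})$ uniformly for $t$ near 1. So it suffices to show that $e^{-\|x\|}w$ is integrable.

On $\{l>1\}$ we have $w\le1$. On the shell $S_t=\{t/2<l\le t\}$ with $t\le1$, (6) gives
$$\int_{S_t}e^{-\|x\|}w\,dx=t^{k-2}\int_{S_1}e^{-\|T_tx\|}w\,dx\le 4t\int e^{1-\|x\|}\,dx,$$
because $w\le4$ and $\|T_tx-x\|\le1$ on $S_1$. Summing over $t=1,\frac12,\frac14,\dots$ finishes the proof. ∎

Let $c$ and $q$ be the first two moments of $\max(M-2,0)$:
$$c(x)=\sum_{k\ge3}(k-2)\,\pi_k(x),\qquad q(x)=\sum_{k\ge3}(k-2)^2\,\pi_k(x).\tag{8}$$

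**Theorem 3.1** *Let $K$ be any nonempty closed convex set. The estimator (1) with $c$ in (8) is minimax, and its risk gain is*
$$E_\mu\Bigl[\frac{2q-c^2}{l^2}\Bigr].\tag{9}$$
*If $\operatorname{rank}J\le2$ a.e. outside $K$, the estimator equals $x$ a.e. Otherwise the gain is positive for every $\mu$.*

*Proof.* Multiplying the identity of Lemma 3.1 by $k-2$ and summing over $k\ge3$, we obtain
$$E_\mu\bigl[c\,\langle n,x-\mu\rangle/l^2\bigr]=E_\mu[q/l^2]<\infty.$$
Also $c^2\le q$, since $q-c^2$ is a variance. Taking expectations in
$$\|x-\mu\|^2-\|\hat\mu-\mu\|^2=\frac{2c\,\langle n,x-\mu\rangle-c^2}{l^2}$$
now gives (9). Finally $2q-c^2\ge q\ge0$, and each of $c$ and $q$ is positive exactly when $\operatorname{rank}J\ge3$. ∎

The theorem of KT is the piecewise smooth case.

**Theorem 3.2 (Kuriki and Takemura)** *Suppose that Assumption 2.1 holds. For $x\notin K$ put*
$$d=m+\operatorname{tr}H(I+H)^{-1},\qquad \bar d=d+\frac{\chi_{\{m=1\}}}{|I+H|},$$
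*where $\chi$ denotes an indicator and $|\cdot|$ the determinant. The estimator (1) with $c=\bar d-2$ is minimax. It dominates $x$ unless $m+\operatorname{rank}H\le2$ a.e. outside $K$. Its risk gain is*
$$\begin{aligned}
&E_\mu\Bigl[\frac{\chi_{\{m\ge2\}}}{l^2}\bigl\{(d-2)^2+2\operatorname{tr}H(I+H)^{-2}\bigr\}\Bigr]\\
&+E_\mu\Bigl[\frac{\chi_{\{m=1\}}}{l^2}\Bigl\{(d-2)^2+2\operatorname{tr}H(I+H)^{-2}-\frac{2\operatorname{tr}H(I+H)^{-1}}{|I+H|}-\frac1{|I+H|^2}\Bigr\}\Bigr].
\end{aligned}\tag{10}$$

*Proof.* Let $\lambda_i$ be the eigenvalues of $H$. By Lemma 2.2, for almost every $x\notin K$, the variable $M$ is $m$ plus a sum of independent Bernoulli variables with means $\lambda_i/(1+\lambda_i)$. Thus $M$ has mean $d$ and variance $v=\operatorname{tr}H(I+H)^{-2}$, and
$$\pi_1=\chi_{\{m=1\}}/|I+H|,\qquad \operatorname{rank}J=m+\operatorname{rank}H.$$
Since $M\ge1$, the variables $\max(M-2,0)$ and $M-2$ differ only when $M=1$. Therefore (8) becomes
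$$c=d-2+\pi_1=\bar d-2,\qquad q=(d-2)^2+v-\pi_1,$$
and
$$2q-c^2=(d-2)^2+2v-2(d-1)\pi_1-\pi_1^2.$$
So (9) is (10), and every assertion follows from Theorem 3.1. ∎

**Remark 3.1** The non-negativity of the second expression in braces in (10) is what KT prove by induction in their Lemma 3.3 and Appendix B. That expression is $q+(q-c^2)$, a second moment plus a variance. Their correction term $1/|I+H|$ is the probability that $M=1$.

### 3.2 Limit of estimators for polytopes

We now show the dependence on $K$ in the notation, and take $c$ as in (8).

**Theorem 3.3** *Let $K_j$ and $K$ be nonempty compact convex sets with $K_j\to K$ in Hausdorff distance. For every integrable $f$ and every $k$,*
$$\int f(x)\,\pi_k(x,K_j)\,dx\to\int f(x)\,\pi_k(x,K)\,dx.\tag{11}$$
*For every bounded Borel set $A$ at positive distance from $K$,*
$$\int_A\hat\mu(x,K_j)\,dx\to\int_A\hat\mu(x,K)\,dx.\tag{12}$$

*Proof.* Every limit point of the bounded sequence $x_{K_j}$ is a point of $K$ nearest to $x$, so $x_{K_j}\to x_K$. The convergence is uniform on bounded sets, since the projections are 1-Lipschitz.

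Let $T^j_t$ be the dilation about $K_j$, and let $f$ be continuous with compact support. By (3) and (5),
$$\sum_kt^k\int f(x)\,\pi_k(x,K_j)\,dx=\int f(T^j_{1/t}y)\,dy.$$
For fixed $t>0$, the integrands on the right are bounded, vanish outside a common bounded set, and converge to $f(T_{1/t}y)$. Hence the polynomials on the left converge for every $t>0$ to the corresponding polynomial for $K$. Their degrees are at most $p$, so their coefficients converge. This is (11), which extends to all integrable $f$ because $0\le\pi_k\le1$.

Finally, $(x-x_{K_j})/\|x-x_{K_j}\|^2$ converges uniformly on $A$ to the bounded function $n/l^2$. So (12) follows from (8) and (11). ∎

**Remark 3.2** A polytope has $H=0$, so that $M=m$ a.e. outside it and the estimator agrees a.e. with Bock's. Under Assumption 2.1 we have $d=\sum_k k\pi_k$ and $\bar d=\sum_k\max(k,2)\pi_k$ a.e. outside $K$. Thus (11) with $f=\chi_A$, together with (12), gives all three limits in Theorem 3.3 of KT.

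## 4 Example

Let $p\ge3$ and let $K$ be the ball of radius $r>0$ about the origin. For $x\notin K$ put $\rho=r/\|x\|$. Then $n=(1-\rho)x$, and $J$ has eigenvalue $1$ in the direction of $x$ and eigenvalue $1-\rho$ on its orthogonal complement. So $M-1$ is binomial with parameters $p-1$ and $1-\rho$, and
$$c=(p-1)(1-\rho)-1+\rho^{p-1}.$$
Substitution in (1) gives
$$\hat\mu(x,K)=\Bigl(1-\frac{p-2-(r/l)(1-\rho^{p-2})}{\|x\|^2}\Bigr)x\qquad(\|x\|>r),$$
in agreement with formula (26) of KT.

## A Proof of Lemma 2.2

The manifold $D_m$ is $\sigma$-compact, so $E_m$ is a Borel set. By Lebesgue's density theorem, almost every $x\in E_m$ is a density point of $E_m$ at which $n$ is differentiable. Fix such an $x$.

Choose Cartesian coordinates $R^{p-m}\times R^m$ with origin $x_K$, in which $D_m$ is locally the graph of a $C^2$ map $g$ with $g(0)=0$ and $Dg(0)=0$. Then
$$x=(0,\nu),\qquad H=-\sum_{\alpha=1}^m\nu_\alpha D^2g_\alpha(0).$$
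For $y=(y_1,y_2)$ write $y_K=(u_1,u_2)$. If $y\in E_m$ is near $x$, then $y_K$ lies on the graph and $y-y_K$ is normal to it:
$$u_2-g(u_1)=0,\qquad y_1-u_1+Dg(u_1)^{\top}(y_2-u_2)=0.$$
The left-hand sides are functions of $y$, defined near $x$ and differentiable at $x$. Their derivatives at $x$ vanish. Otherwise one of them would be nonzero near $x$ throughout an open cone with vertex $x$, and $x$ would not be a density point of $E_m$. Hence at $x$,
$$du_2=0,\qquad dy_1=(I+H)\,du_1.$$
The derivative of $y\mapsto y_K$ at $x$ is therefore $\operatorname{diag}((I+H)^{-1},0)$. Subtracting it from $I_p$ gives $J(x)$. ∎
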